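# The Minimax Regret of Interleaving Heuristics Online

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a user who must solve $n$ problem instances by interleaving $k$ deterministic heuristics, each with time limit $B$, and who pays for every step that is run. Streeter, Golovin, and Smith showed that this user can approach the best task-switching schedule at rate $n^{-1/3}$. The known strategies with rate $n^{-1/2}$ lose a factor of $B^{(k-1)/2}$. We give (*i*) a strategy with regret $\tilde O(Bn^{-2/5})$ for every fixed $k$, (*ii*) a lower bound showing that for fixed $k$ the minimax regret is $\tilde\Theta\big(B\min\{n^{-2/5},\sqrt{B^{k-1}/n}\}\big)$, and (*iii*) a threshold for growing $k$. For large time limits, the optimal exponent is $2/5$ when $k=o(\log n)$, is $1/3$ when $k=\omega(\log n)$, and lies strictly between these values when $k=\Theta(\log n)$.

## Introduction

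Solvers for satisfiability, planning, and similar problems tend to fail in different places. An instance that occupies one solver for hours may take another a few seconds. It therefore pays to divide processor time among several solvers, and to learn a good division from the instances seen so far.

The data needed for this learning is expensive. Once one solver answers, the others are stopped, and we do not find out how long they would have taken. Streeter, Golovin, and Smith (2007) handle this by occasionally running every solver to its time limit and learning only from those rounds. A bandit algorithm does the opposite, and learns only from the states that its own schedule visits.

In this paper we show that the two sources of information are worth much more together than apart. Ordinary runs suffice to estimate a low-dimensional approximation of the cost function. The expensive runs are needed only to correct the approximation error, so they can be made far less often. For any fixed number of solvers, the resulting regret is optimal up to logarithmic factors.

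### Definitions and notation

We use the model of Streeter *et al.* (2007), with $k\ge2$ heuristics. An *instance* is a vector $\tau\in(\{1,\dots,B\}\cup\{\infty\})^k$ of running times, at least one of them finite. A *state* $v\in V=\{0,\dots,B\}^k$ records the time spent on each heuristic. We write $v<\tau$ if $v_j<\tau_j$ for all $j$, and set

$$w_\tau(v)=\mathbf 1[v<\tau],\qquad T=Bk,\qquad L=\ln|V|=k\ln(B+1).$$

The $t$-th *layer* is $V_t=\{v\in V:\sum_jv_j=t\}$.

**Definition (task-switching schedule).** *A schedule $S$ is a path $v^0,\dots,v^T$ from $(0,\dots,0)$ to $(B,\dots,B)$ in which each step increases one coordinate by one. Its cost on $\tau$ is $\sum_{t<T}w_\tau(v^t)$, the time at which some heuristic first finishes.*

An adversary secretly fixes $n$ instances. Let $w_i$ be the function $w_\tau$ for the $i$-th instance, and let $c_i(S)$ be the cost of $S$ on it. A *strategy* processes the instances in order. It may choose its steps randomly and adaptively, and it observes only whether each step finishes the heuristic being run. It must obtain an answer before moving on, and it may keep running heuristics after obtaining one. If it spends $C_i$ steps on instance $i$, its *regret* is

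$$\frac1n\Big(\mathbb E\sum_{i=1}^nC_i-\min_S\sum_{i=1}^nc_i(S)\Big).$$

The *minimax regret* $R(n,k,B)$ is the infimum over strategies of the worst-case regret. Any fixed schedule shows that $R\le T$. The symbols $\tilde O$ and $\tilde\Theta$ are used for fixed $k$, and hide powers of $\log n$ and $\log B$.

Finally, for integers $m\ge0$ and $d\ge1$, let $\Phi(m,d)=\sum_{i<d}\binom mi$. We will use the bounds

$$\Phi(m,d)\le(m+1)^{d-1},\qquad \Phi(m,d)\le z^{-d}(1+z)^m\quad(0<z\le1).\tag{1}$$

### Summary and contributions

Theorem 5 of Streeter *et al.* (2007) bounds the regret by $2c^*(2Bk\ln k/n)^{1/3}$, where $c^*\le Bk$ bounds the cost of a schedule. We improve on it in three ways.

1. **A faster rate.** For fixed $k$ we obtain regret $\tilde O(Bn^{-2/5})$ in place of $O(B^{4/3}n^{-1/3})$ (Theorem 1).

2. **Optimality.** For each fixed $k$ and all $n$ and $B$, the minimax regret is $\tilde\Theta\big(B\min\{n^{-2/5},\sqrt{B^{k-1}/n}\}\big)$ (Theorem 3).

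3. **A threshold in the number of heuristics.** Suppose that $B\ge n^{1/5}$ and $L=n^{o(1)}$. Then the exponent $2/5$ remains optimal for all $k=o(\log n)$. The exponent $1/3$ can be beaten whenever $k=O(\log n)$, and cannot be beaten when $k=\omega(\log n)$ (Theorem 4).

## Related Work

### Online selection of schedules

The closest work is that of Streeter *et al.* (2007), from which we take both the model and the representation of schedules as paths. Their strategy adapts the label-efficient forecaster of Cesa-Bianchi, Lugosi, and Stoltz (2005). Task-switching schedules had earlier been studied offline by Sayag, Fine, and Mansour (2006).

Later work has concentrated on efficient strategies that compete with a constant multiple of the optimal cost. Streeter and Golovin (2008) obtain the factor 4 in a general submodular setting. Gergatsouli and Tzamos (2022) treat min-sum set cover, which is the case $B=1$, and obtain approximate regret of order $n^{-1/3}$ under partial feedback. Rates of order $n^{-1/2}$ are known for many probing problems with *independent* stochastic items (Agarwal, Ghuge, & Nagarajan 2024; Hu & Ghuge 2026). We compete with the optimal cost itself and allow arbitrary running times.

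### Combinatorial bandits

Executing a schedule reveals $w_i$ along its path, so semi-bandit algorithms apply. For actions that select $m$ of $d$ coordinates with losses in $[0,1]$, Audibert, Bubeck, and Lugosi (2014) achieve total regret $2\sqrt{2mdn}$. In our setting this gives

$$R(n,k,B)\le2\sqrt{2Bk(B+1)^k/n}.\tag{2}$$

For fixed $k$, this bound is trivial until $n$ reaches the order of $B^{k-1}$. Our results show that it becomes optimal at $n\approx B^{5(k-1)}$, and that the correct rate before that point is $n^{-2/5}$.

### Techniques

We use entropic mirror descent over paths (Koolen, Warmuth, & Kivinen 2010; Audibert *et al.* 2014). Our estimator adds a correction term to a linear-bandit estimator in the style of Dani, Hayes, and Kakade (2007). Correcting a prediction by an importance-weighted residual is a standard device, used in label-efficient prediction by Mitra and Gopalan (2019).

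Our approximations are built from range trees (Bentley 1980), $\epsilon$-nets (Haussler & Welzl 1987), and stable committees (Jiang, Munagala, & Wang 2020). The idea of using sampled points to dispose of most coordinates comes from the disjointness protocol of Babai, Frankl, and Simon (1986). Our lower bound uses the change-of-measure method of Auer *et al.* (2002). Like the construction of Kleinberg and Leighton (2003), it hides one good threshold among many that are otherwise tied.

## Upper Bounds

The upper bounds rest on the following property of the functions $w_\tau$.

**Definition (admissible pair).** *A pair $(M,\epsilon)$ of positive reals is* admissible *if, for every probability distribution $\mu$ on $V$, there is a subspace $U\subseteq L^2(\mu)$ of dimension at most $M$ such that every $w_\tau$ has squared distance at most $\epsilon$ from $U$.*

The subspace may depend on $\mu$. This matters because our strategy rebuilds it whenever its distribution over states changes.

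### The projected forecaster

Identify a schedule with its incidence vector on $V_0\cup\dots\cup V_{T-1}$, and let $\mathcal P$ be the convex hull of these vectors. A point of $\mathcal P$ restricts to a probability distribution on each layer.

**Projected forecaster, with admissible pair $(M,\epsilon)$ and parameters $\gamma,\eta$:**

1. Let $\mu_1$ minimize $\sum_v\mu(v)\ln\mu(v)$ over $\mathcal P$.
2. For $i=1,\dots,n$:

   (a) For each $t<T$, take the subspace that admissibility provides for $\mu_i|_{V_t}$, and choose an orthonormal basis of it. For $v\in V_t$, let $\phi(v)$ be the vector of values of the basis functions at $v$. Set $\psi(v)=\phi(v)\,\mathbf 1[\,|\phi(v)|^2\le1/\gamma\,]$.

   (b) Draw a schedule $S_i=(v^0,\dots,v^T)$ whose expected incidence vector is $\mu_i$, and solve the instance with it.

   (c) Independently draw $Z\in\{0,1\}$ with mean $\gamma$. If $Z=1$, continue each heuristic until it finishes or reaches time $B$.

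   (d) For each $t<T$ and $v\in V_t$, set
   $$\hat w_i(v)=\psi(v)\cdot\psi(v^t)\,w_i(v^t)+\frac Z\gamma\Big(w_i(v)-\sum_{u\in V_t}\mu_i(u)\,\psi(v)\cdot\psi(u)\,w_i(u)\Big).\tag{3}$$

   (e) With $y(v)=\mu_i(v)e^{-\eta\hat w_i(v)}$, let $\mu_{i+1}$ minimize $\sum_v\mu(v)\ln(\mu(v)/y(v))$ over $\mathcal P$.

The estimate (3) uses only observed quantities. Indeed, $w_i(v^t)=1$ exactly when $t<c_i(S_i)$, and all of $w_i$ is known when $Z=1$.

**Lemma 1.** *If $(M,\epsilon)$ is admissible and $M\epsilon\ge1$, then*
$$R(n,k,B)\le9T\max\Big\{\Big(\frac{ML}n\Big)^{1/2},\Big(\frac{\epsilon L}n\Big)^{1/3}\Big\}.$$

*Proof.* See Appendix A. □

### Approximations from range trees

Repeated splitting at medians gives approximations whose squared error is nearly the reciprocal of their dimension.

**Lemma 2.** *Let $\mu$ be a finitely supported distribution on $\mathbb R^d$, where $d\ge1$, and let $m\ge0$ be an integer. Some subspace of $L^2(\mu)$ of dimension at most $2^m\Phi(m,d)$ is within squared distance $2^{-m}\Phi(m,d)$ of $\mathbf 1[v<\tau]$ for every $\tau\in(\mathbb R\cup\{\infty\})^d$.*

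*Proof.* See Appendix A. □

Balancing the two terms of Lemma 1 now gives our main upper bound.

**Theorem 1.** *Let $\Phi=\Phi(\lfloor\frac15\log_2n\rfloor,k)$, so that $\Phi\le(1+\frac15\log_2n)^{k-1}$. For all $n$, $k$, and $B$,*
$$R(n,k,B)\le12\,Bk\,\min\Big\{\Big(\frac{\Phi\,k\ln(B+1)}n\Big)^{2/5},\Big(\frac{k\ln(B+1)}n\Big)^{1/3}\Big\}.$$

*Proof.* The zero subspace shows that $(1,1)$ is admissible, and Lemma 1 gives the second bound.

For the first, let $y=n/(\Phi L)$. If $y\le1$, the bound follows from $R\le T$. Otherwise let $m=\lfloor\frac15\log_2y\rfloor$. Since $y\le n$, Lemma 2 shows that $(M,\epsilon)=(2^m\Phi,2^{-m}\Phi)$ is admissible, and $M\epsilon=\Phi^2\ge1$. The two terms in Lemma 1 are at most $y^{-2/5}$ and $2^{1/3}y^{-2/5}$, and $9\cdot2^{1/3}<12$. □

**Remark 1.** If a bound $c^*$ on all costs $c_i(S)$ is known, the leading factor $Bk$ can be replaced by $c^*+k$. The layers $t\ge c^*$ can be discarded. Also, a schedule can spend $\sum_j\min\{\tau_j-1,B\}$ steps without an answer, so a round with $Z=1$ costs less than $c^*+k$.

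**Remark 2.** For Theorem 1, each round involves one tree with $O(3^m)=O(n)$ nodes per layer, linear algebra on $V$, and a convex program over flows in the grid. The computation is exponential in $k$, as it is for the forecaster of Streeter *et al.*, and it is heavier than theirs.

### Logarithmically many heuristics

When $k$ is a large multiple of $\log n$, the error bound in Lemma 2 is trivial for every useful $m$. In this range we first reduce the number of coordinates that matter, using a theorem from voting theory.

**Fact 1** (Jiang *et al.* 2020, Theorem 1, with unit weights). *Suppose each of $k$ voters has a weak order on the subsets of a finite set $P$, and weakly prefers every set to its subsets. For each integer $q\ge1$ there is a set $C\subseteq P$ with $|C|\le q$ such that each nonempty $C'\subseteq P$ is strictly preferred to $C$ by fewer than $32|C'|k/q$ voters.*

Our voters will be the heuristics, and $P$ will consist of sampled states in which the instance is unsolved. A few of these states then certify most of the inequalities $v_j<\tau_j$, simultaneously for almost all unsolved states $v$.

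**Lemma 3.** *Let $q>32$ and $m\ge0$ be integers and let $0<\xi<1$. Put $d=\lceil32k/q\rceil$ and $\nu=\lceil(2L+1)/\xi\rceil$. Then the pair*
$$\big(\nu^q\,\Phi(k,d)\,2^m\Phi(m,d),\ \ \xi+2^{-m}\Phi(m,d)\big)$$
*is admissible.*

*Proof.* See Appendix A. □

## Lower Bounds

Our hard instances have one reliable heuristic, the *fallback*, and several unreliable ones, the *probes*. Under a reference distribution, all schedules that run some whole blocks of the probes and then the fallback have the same expected cost. We then correlate the fallback with the probes so that one hidden choice of stopping points is slightly better.

A strategy can look for this choice in two ways. It can try the choices one at a time, which is slow because there are many. Or it can observe both the fallback and a successful probe on the same instance, which wastes time. In the following theorem, $M$ is the effective number of choices and $D$ bounds the value of such a joint observation.

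**Theorem 2.** *Let $r,s,K$ be positive integers with $rs\le k-1$, $4K\le B$, and $sK\ge12$. Put $M=(sK/6)^r$ and $D=(92K)^r$. If $M^3D^2\le n$, then*
$$R(n,k,B)\ge\frac B{120}\sqrt{\frac Mn}.$$

*Proof.* See Appendix A. □

For small parameters we also need the elementary bound

$$R(n,k,B)\ge\frac B{4\sqrt n}.\tag{4}$$

To see it, let a fair coin decide in each round which of the first two heuristics has running time $B$, and let all other times be infinite. Every strategy pays at least $3B/2$ per round in expectation. The better of the two schedules that run these heuristics one after the other pays $3Bn/2-B|X|/2$ in total, where $X$ is a sum of $n$ independent signs. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{n/3}$, which proves (4).

## The Minimax Regret

### A fixed number of heuristics

**Theorem 3.** *For each $k\ge2$ there are constants $c_k,c'_k>0$ such that, for all $n$ and $B$,*
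$$c_k\le\frac{R(n,k,B)}{B\min\{n^{-2/5},\sqrt{B^{k-1}/n}\}}\le c'_k\big(\ln^{k-1}(2n)\,\ln(2B)\big)^{2/5}.$$

*Proof.* The upper bound combines Theorem 1 with (2).

For the lower bound, the denominator equals $B\sqrt{Y/n}$, where $Y=\min\{n^{1/5},B^{k-1}\}$. Take $r=k-1$, $s=1$, and $K=\lfloor Y^{1/r}/4\rfloor$. If $K<12$, then $Y<48^r$ and (4) suffices. Otherwise $4K\le B$ and $M^3D^2\le(3K)^{5r}\le n$. Theorem 2 therefore applies, with $M\ge Y/48^r$. □

### A growing number of heuristics

**Theorem 4.** *Let $k=k(n)\ge2$ and $B=B(n)\ge n^{1/5}$ satisfy $k\ln(B+1)=n^{o(1)}$.*

*(a) If $k=o(\log n)$, then $R=Bn^{-2/5+o(1)}$.*

*(b) For all constants $0<a_1\le a_2$ there is a $\delta>0$ such that, if $a_1\ln n\le k\le a_2\ln n$, then for all large $n$,*
$$Bn^{-2/5+\delta}\le R\le Bn^{-1/3-\delta}.$$

*(c) If $k=\omega(\log n)$, then $R=Bn^{-1/3+o(1)}$.*

*Proof.* We begin with the upper bounds. Those in (a) and (c) follow from Theorem 1. For (a), taking $z$ to be an arbitrarily small constant in (1) shows that $\Phi=n^{o(1)}$.

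For (b), we apply Lemma 3 with $m=\lceil\frac1{10}\log_2n\rceil$. First choose a constant $z$ so small that $(1+z)^{\max\{k,m\}}\le n^{1/100}$ for large $n$. Then choose a constant $q>32$ so large that $z^{-d}\le n^{1/100}$ for large $n$. Both choices depend only on $a_2$. By (1), $\Phi(k,d)$ and $\Phi(m,d)$ are at most $n^{1/50}$.

Set $\xi=n^{-1/(50q)}$, so that $\nu^q=n^{1/50+o(1)}$. The dimension in Lemma 3 is then at most $n^{4/25+o(1)}$, and the error is at most $\xi+n^{-2/25}\le2\xi$. Hence $(n^{1/4},2\xi)$ is admissible for large $n$, and its product is at least one. Lemma 1 gives $R\le Bn^{-1/3-1/(150q)+o(1)}$.

We turn to the lower bounds. Adding heuristics that never finish shows that $R(n,k,B)\ge R(n,2,B)$, so Theorem 3 gives (a). For the other parts, fix constants $s,K$ with $sK\ge12$, and put

$$\Gamma=3\ln(sK/6)+2\ln(92K),\qquad r=\Big\lfloor\frac{\ln n}\Gamma\Big\rfloor,\qquad\beta=\frac{\ln(sK/6)}\Gamma.$$

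Then $M^3D^2\le n$ and $M=\Omega(n^\beta)$. If $rs\le k-1$ for large $n$, Theorem 2 gives $R=\Omega(Bn^{(\beta-1)/2})$.

For (b), take $s=600$ and choose $K$ so large that $s/\Gamma\le a_1/2$. The condition on $rs$ holds, and $\beta>1/5$ because $sK/6>92K$. For (c), take $K=1$. The condition holds for every constant $s$, and $\beta\to1/3$ as $s\to\infty$. □

## Conclusions

Combining the observations from ordinary runs with occasional complete runs improves the regret of schedule selection from $n^{-1/3}$ to $n^{-2/5}$, up to logarithms. For a fixed number of heuristics, this rate is optimal until $n$ is about $B^{5(k-1)}$, after which a semi-bandit algorithm is optimal. Some improvement in the exponent survives as long as $k=O(\log n)$. We have not determined the exact logarithmic factors, or the exponent as a function of $k/\log n$.

## Appendix A: Proofs

We use the standard guarantee for mirror descent.

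**Fact 2** (Audibert *et al.* 2014, Theorem 2, for the negative entropy). *Let $\mu_i$ and $S_i$ be generated by steps 1, 2(b), and 2(e), from any estimates with $\mathbb E[\hat w_i\mid\text{past}]=w_i$. Then for every schedule $S$,*
$$\mathbb E\sum_i\big(c_i(S_i)-c_i(S)\big)\le\frac1\eta\sum_v\mu_1(v)\ln\frac1{\mu_1(v)}+\frac1\eta\,\mathbb E\sum_{i,v}\mu_i(v)\big(e^{-\eta\hat w_i(v)}-1+\eta\hat w_i(v)\big).$$

Each of the $T$ layers has entropy at most $L$, and $e^{-z}-1+z\le z^2$ for $z\ge-1$. So if $\eta\hat w_i(v)\ge-1$ always holds, the right side is at most

$$\frac{TL}\eta+\eta\,\mathbb E\sum_{i,v}\mu_i(v)\hat w_i(v)^2.\tag{5}$$

**Lemma 1.** *If $(M,\epsilon)$ is admissible and $M\epsilon\ge1$, then $R\le9T\max\{(ML/n)^{1/2},(\epsilon L/n)^{1/3}\}$.*

*Proof.* Let $\gamma$ be the maximum in the statement. Since $R\le T$, we may assume that $\gamma<1$. Put $W=n\gamma^2/L$ and $\eta=\gamma/(4W)$, and run the projected forecaster. The choice of $\gamma$ gives

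$$W\ge M,\qquad\gamma W\ge\epsilon,\qquad\gamma W^2\ge M\epsilon\ge1.$$

Fix a round and a layer $V_t$, and condition on the past. Write $\mu=\mu_i|_{V_t}$ and $w=w_i$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Let $\Pi$ be the orthogonal projection onto the chosen subspace. Let $J$ be multiplication by the indicator of $\{|\phi|^2\le1/\gamma\}$. The sum over $u$ in (3) is then $(J\Pi Jw)(v)$.

*Mean.* Since $v^t$ has law $\mu$, the first term of (3) has mean $(J\Pi Jw)(v)$. The second has mean $(w-J\Pi Jw)(v)$. Thus $\hat w_i$ is unbiased.

*Second moment.* By orthonormality, $\sum_v\mu(v)(\psi(v)\cdot b)^2\le|b|^2$ for every vector $b$. Hence the expected squared norm of the first term of (3) is at most $\mathbb E|\phi(v^t)|^2\le M\le W$.

Markov's inequality gives $\|w-Jw\|^2\le\mu(|\phi|^2>1/\gamma)\le\gamma W$. Admissibility gives $\|w-\Pi w\|^2\le\gamma W$. Since $J$ and $\Pi$ are contractions,

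$$\|w-J\Pi Jw\|\le\|w-Jw\|+\|J(w-\Pi w)\|+\|J\Pi(w-Jw)\|\le3\sqrt{\gamma W}.$$

As $\mathbb E(Z/\gamma)^2=1/\gamma$, the expected squared norm of the second term is at most $9W$. Minkowski's inequality now yields $\mathbb E\|\hat w_i\|^2\le16W$.

*Range.* The first term of (3) is at least $-1/\gamma$. By the Cauchy–Schwarz and Bessel inequalities, $|(J\Pi Jw)(v)|\le|\psi(v)|\,\|Jw\|\le\gamma^{-1/2}$. Therefore $\hat w_i(v)\ge-2\gamma^{-3/2}$, and

$$\eta\hat w_i(v)\ge-\frac1{2W\sqrt\gamma}\ge-\frac12.$$

Finally, $C_i\le c_i(S_i)+ZT$. By (5), the regret is at most

$$\gamma T+\frac{TL}{\eta n}+16\eta TW=\gamma T+4\gamma T+4\gamma T.\qquad\square$$

**Lemma 2.** *For a finitely supported distribution $\mu$ on $\mathbb R^d$ and an integer $m\ge0$, some subspace of dimension at most $2^m\Phi(m,d)$ is within squared distance $2^{-m}\Phi(m,d)$ of every $\mathbf 1[v<\tau]$.*

*Proof.* To handle ties, realize $v$ as a random vector with law $\mu$ on $[0,1]$ with Lebesgue measure. We build a tree whose nodes are pairs $(A,j)$, with $A\subseteq[0,1]$ and $1\le j\le d+1$. The root is $([0,1],1)$.

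Consider a node $(A,j)$ with $j\le d$ and depth less than $m$. Choose a number $a$ and split $A$ into sets $A^-$ and $A^+$ of equal measure, so that $v_j\le a$ on $A^-$ and $v_j\ge a$ on $A^+$. The children of the node are

$$(A^-,j),\qquad(A^+,j),\qquad(A^-,j+1).$$

A set at depth $\ell$ has measure $2^{-\ell}$.

Call a node *complete* if $j=d+1$. A path to a complete node increases $j$ exactly $d$ times, including on its last step. The number of complete nodes is therefore

$$\sum_{\ell=d}^m\binom{\ell-1}{d-1}2^{\ell-d}\le2^m\Phi(m,d).$$

Given $\tau$, we mark some nodes, starting with the root. At a marked internal node with $\tau_j\le a$, mark only $(A^-,j)$. In this case no point of $A^+$ satisfies $v<\tau$. At a marked internal node with $\tau_j>a$, mark $(A^-,j+1)$ and $(A^+,j)$.

By induction, on the set of a marked node $(A,j)$ we have $v_{j'}<\tau_{j'}$ for all $j'<j$. Moreover, the sets of the marked leaves are disjoint and cover $\{v<\tau\}$.

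Let $f$ be the sum of the indicators of the sets of the marked complete nodes. Then $\mathbf 1[v<\tau]-f$ takes values in $\{0,1\}$ and is supported on the marked incomplete leaves, which have depth $m$. Such a leaf is determined by the steps at which its path increases $j$, and there are fewer than $d$ of these steps. So there are at most $\Phi(m,d)$ such leaves, and the squared error of $f$ is at most $2^{-m}\Phi(m,d)$.

Conditional expectation given $v$ is an $L^2$ contraction that fixes $\mathbf 1[v<\tau]$. Hence the span of the functions $\mathbb E[\mathbf 1_A\mid v]$, over all complete nodes $(A,d+1)$, is the required subspace. □

**Lemma 3.** *With $q>32$, $d=\lceil32k/q\rceil$, and $\nu=\lceil(2L+1)/\xi\rceil$, the pair $(\nu^q\Phi(k,d)2^m\Phi(m,d),\ \xi+2^{-m}\Phi(m,d))$ is admissible.*

*Proof.* Fix $\mu$. For $u,v\in V$, let $E(v,u)=\{j:v_j>u_j\}$. Consider the sets

$$O_\tau=\{v:v<\tau\},\qquad O_{\tau,u}=\{v\in O_\tau:|E(v,u)|\ge d\}.$$

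There are at most $2e^{2L}$ of them. A sample of $\nu$ independent points from $\mu$ misses a given set of mass greater than $\xi$ with probability at most $e^{-2L-1}$. By the union bound, some set $P$ of at most $\nu$ points meets every one of these sets whose mass exceeds $\xi$.

Let $\mathcal U$ consist of the coordinatewise maxima of the nonempty subsets of $P$ of size at most $q$. Then $|\mathcal U|\le\nu^q$. For $u\in\mathcal U$ and $I\subseteq\{1,\dots,k\}$ with $|I|<d$, define the cell

$$X_{u,I}=\{v:E(v,u)=I\}.$$

For each cell of positive mass, apply Lemma 2 to the law of $(v_j)_{j\in I}$ conditioned on the cell. If $I$ is empty, use the constant functions instead. Extend the resulting functions by zero outside the cell, and let $U$ be the span of all of them. Its dimension is at most $\nu^q\Phi(k,d)2^m\Phi(m,d)$.

Now fix $\tau$. If $P\cap O_\tau$ is empty, then $\mu(O_\tau)\le\xi$ and the zero function suffices. Otherwise, apply Fact 1 to $P\cap O_\tau$, with voter $j$ ranking sets by their largest $j$-th coordinate and ranking the empty set last. The resulting set $C$ is nonempty because $q>32$. Its coordinatewise maximum $u$ lies in $\mathcal U$ and satisfies $u<\tau$.

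Taking $C'=\{v\}$ shows that $|E(v,u)|<d$ for every $v\in P\cap O_\tau$. Thus $P$ misses $O_{\tau,u}$, and so $\mu(O_{\tau,u})\le\xi$.

For this $u$, the cells $X_{u,I}$ are disjoint. On $X_{u,I}$ we have $v_j\le u_j<\tau_j$ for $j\notin I$, so that $w_\tau(v)=\mathbf 1[v_j<\tau_j\text{ for all }j\in I]$. On each cell, $w_\tau$ therefore has an approximation with conditional squared error at most $2^{-m}\Phi(m,d)$. The sum of these approximations lies in $U$. Outside the cells it is zero, while $w_\tau$ is nonzero there only on $O_{\tau,u}$. The total squared error is at most $\xi+2^{-m}\Phi(m,d)$. □

**Theorem 2.** *Suppose $rs\le k-1$, $4K\le B$, and $sK\ge12$, and put $M=(sK/6)^r$ and $D=(92K)^r$. If $M^3D^2\le n$, then $R\ge\frac B{120}\sqrt{M/n}$.*

*Proof.* Set

$$Q=K\Big\lfloor\frac B{4K}\Big\rfloor\in\Big[\frac B8,\frac B4\Big],\qquad p=\frac1{3K},\qquad\Delta=\frac15\sqrt{\frac Mn}.$$

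We use one fallback and $r$ groups of $s$ probes. Any remaining heuristics never finish. A *block* consists of $Q/K=3Qp$ steps of one probe.

*The reference distribution $\mathbb P_0$.* For each probe $j$, let $N_j$ be the minimum of $2K+1$ and a geometric variable on $\{1,2,\dots\}$ with parameter $p$. The probe finishes at the end of block $N_j$ if $N_j\le2K$, and never finishes otherwise. The fallback has running time $3Q-\sigma Q$, where $\sigma$ is a uniform sign. All these variables are independent.

Since $2/3\le(1-p)^K\le e^{-1/3}$, we have $\mathbb P_0(N_j>y)\ge4/9$ for $0\le y\le2K$, and every value of $N_j$ has probability at least $4/(27K)$. For a vector $x\in\{0,\dots,2K\}^{rs}$ of block counts, write $\pi(x)=\mathbb P_0(N>x)$.

*The perturbed distributions.* For $a\in\{K+1,\dots,2K\}$, define

$$\chi_a(N_j)=\frac{\mathbf 1[N_j=a+1]}{\mathbb P_0(N_j=a+1)}-\frac{\mathbf 1[N_j=a]}{\mathbb P_0(N_j=a)}.$$

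Then $|\chi_a|\le27K/4$, and

$$\mathbb E_0\big[\chi_a(N_j)\mathbf 1[N_j>y]\big]=\mathbf 1[y=a]\qquad(0\le y\le2K).\tag{6}$$

A parameter $\theta$ selects, for each group $\ell$, a probe $j_\ell$ in that group and a position $a_\ell\in\{K+1,\dots,2K\}$. We write $\operatorname{avg}_\theta$ for the average over the $(sK)^r$ parameters.

Let $g_\theta=\prod_\ell\chi_{a_\ell}(N_{j_\ell})$, and let $\mathbb P_\theta$ have density $1+\Delta\sigma g_\theta$ with respect to $\mathbb P_0$. Since $\Delta|g_\theta|\le\Delta D\le1/5$, this density lies in $[4/5,6/5]$. Averaging over $\sigma$ shows that $\mathbb P_\theta$ is a probability distribution under which the law of $N$ is unchanged.

Define $G_\theta(x)=\mathbb E_0[g_\theta\mathbf 1[N>x]]$. By (6),

$$G_\theta(x)=\prod_\ell\mathbf 1[x_{j_\ell}=a_\ell]\prod_{j\notin\{j_1,\dots,j_r\}}\mathbb P_0(N_j>x_j).$$

Thus $0\le G_\theta\le1$. Also, $G_\theta(x)=1$ when $x_{j_\ell}=a_\ell$ for all $\ell$ and the other coordinates are zero.

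**Claim 1.** For every $x$, both $\operatorname{avg}_\theta G_\theta(x)$ and $\operatorname{avg}_\theta G_\theta(x)^2/\pi(x)$ are at most $1/M$.

*Proof (of Claim 1).* Let $y_\ell$ count the probes in group $\ell$ with $x_j>K$. Exactly $\prod_\ell y_\ell$ parameters have $G_\theta(x)\ne0$, and each of them has $G_\theta(x)\le(9/4)^r\pi(x)$. In addition, $\pi(x)\le\prod_\ell e^{-y_\ell/3}$. Since $ye^{-y/3}\le3/e$, both averages are at most

$$\Big(\frac{81}{16sK}\Big)^r\prod_\ell y_\ell e^{-y_\ell/3}\le\Big(\frac{243}{16e\,sK}\Big)^r\le\frac1M.\qquad\square$$

*Policies for one round.* We may assume that every action of the strategy is a whole block of an unfinished probe, the first $2Q$ steps of the fallback, or its last $2Q$ steps. Nothing can finish partway through such an action, so its steps can be postponed until the strategy would complete it. Steps that can never finish a heuristic can be omitted. These changes preserve the information obtained and do not increase the cost. Note that the first half of the fallback reveals $\sigma$.

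Given its random bits and the earlier rounds, the strategy follows a finite deterministic decision tree, which we call a *policy*. On the branch where no probe finishes, a policy must eventually start the fallback. Let $x$ be its vector of block counts at that moment. Let $C$ be its cost, and let $\mathcal J$ be the event that it both observes $\sigma$ and sees a probe finish.

**Claim 2.** $\mathbb E_0C\ge3Q+Q\,\mathbb P_0(\mathcal J)$.

*Proof (of Claim 2).* Define a potential $\Psi$ that is $0$ once the instance is solved. Before that, it is $3Q$ if the fallback has not started and $2Q$ if its first half has failed. The *excess* of an action is its cost plus the conditional expected change in $\Psi$. The expected total excess is $\mathbb E_0C-3Q$. The excesses are as follows.

- A block has excess $3Qp-p\Psi\ge0$. This is at least $Qp$ once $\sigma$ is known.
- The first half of the fallback has excess $0$ if the instance is unsolved, and $2Q$ otherwise.
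- The second half has excess $2Q-\Psi\ge0$.

On $\mathcal J$, either the fallback is started after a probe has finished, or a block succeeds after $\sigma$ is known. Each block succeeds with conditional probability $p$. So the expected number of these occurrences is at most $1/Q$ times the expected total excess. □

**Claim 3.** $\mathbb E_\theta C\ge3Q-\Delta Q\,G_\theta(x)$. Equality holds for a schedule that runs the probes to $x$, one block at a time, and then runs the fallback to completion.

*Proof (of Claim 3).* Consider the blocks run before a probe finishes or the fallback starts. The law of $N$ is unchanged, so each costs $3Q$ times its conditional success probability. Their expected cost is therefore $3Q(1-\pi(x))$.

With probability $\pi(x)$ they all fail, and the first half of the fallback costs a further $2Q$. The probability that the instance is still unsolved after this is

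$$\mathbb P_\theta(N>x,\ \sigma=-1)=\tfrac12\big(\pi(x)-\Delta G_\theta(x)\big).$$

From then on, the density bounds imply that each block succeeds with conditional probability at most $\frac{6/5}{4/5}p=\frac32p$. So every remaining action, including the second half of the fallback, costs at least $2Q$ times its conditional success probability. Some action must succeed. Hence the expected remaining cost is at least $2Q$, with equality if the policy just completes the fallback. Adding the three contributions proves the claim. □

**Claim 4.** Let $\mathrm{KL}_\theta$ be the relative entropy of the law of the policy's leaf under $\mathbb P_0$ with respect to its law under $\mathbb P_\theta$. Then

$$\operatorname{avg}_\theta\mathrm{KL}_\theta\le\Delta^2\big(1/M+D\,\mathbb P_0(\mathcal J)\big).$$

*Proof (of Claim 4).* A leaf $\lambda$ is a product event. For each probe it specifies either $N_j=y_j$ or $N_j>y_j$, and it may also specify $\sigma$. Write $\mathbb P_\theta(\lambda)/\mathbb P_0(\lambda)=1+\zeta_\theta(\lambda)$. Then $\zeta_\theta(\lambda)=\Delta\sigma\,\mathbb E_0[g_\theta\mid\lambda]$ if $\sigma$ is specified, and $\zeta_\theta(\lambda)=0$ otherwise.

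We have $\mathbb E_0\zeta_\theta=0$, and $-\ln(1+\zeta)\le-\zeta+\zeta^2$ for $|\zeta|\le1/5$. Therefore $\mathrm{KL}_\theta\le\mathbb E_0\zeta_\theta^2$.

For each value of $\sigma$, there is one leaf at which that value is observed and no probe finishes. If its block counts are $x'$, it contributes $\frac12\Delta^2G_\theta(x')^2/\pi(x')$ to $\mathbb E_0\zeta_\theta^2$. By Claim 1, these two leaves together contribute at most $\Delta^2/M$ on average.

Every other leaf with $\zeta_\theta\ne0$ lies in $\mathcal J$. For any leaf $\lambda$ and any probe $j$,

$$\sum_a\mathbb E_0[\chi_a(N_j)\mid\lambda]^2\le2(27K/4)^2\le92K^2,$$

because at most two terms are nonzero if $N_j$ is specified, and at most one otherwise, by (6). Averaging over the $sK$ choices in a group gives at most $92K$. The groups remain independent given $\lambda$, so $\operatorname{avg}_\theta\zeta_\theta(\lambda)^2\le\Delta^2D$. Summing over the leaves in $\mathcal J$ proves the claim. □

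We can now prove the theorem. Take a strategy with worst-case regret $\rho$. We will show that $\rho\ge\Delta Q/3$, so we may assume that $\rho\le\Delta Q$. If the instances are drawn independently from any distribution, then for every fixed schedule $S$,

$$\rho\ge\frac1n\,\mathbb E\sum_iC_i-\mathbb E\,c_1(S).\tag{7}$$

Under $\mathbb P_0$, the schedule that runs the fallback first has expected cost $3Q$. By (7) and Claim 2, the expected number of rounds in which $\mathcal J$ occurs is at most $\Delta n$.

Let $\mathbf P_0$ and $\mathbf P_\theta$ be the laws of the entire history, including the strategy's random bits. The chain rule and Claim 4 give

$$\operatorname{avg}_\theta\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_\theta)\le\frac{\Delta^2n}M+\Delta^3nD\le\frac1{25}+\frac1{125}=\frac6{125},$$

where the second inequality uses $M^3D^2\le n$.

Let $x^{(i)}$ be the vector $x$ of the policy used in round $i$, and put $Y_\theta=\frac1n\sum_iG_\theta(x^{(i)})$. This is a function of the history with values in $[0,1]$. By Claim 1, Pinsker's inequality, and Jensen's inequality,

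$$\operatorname{avg}_\theta\mathbb E_\theta Y_\theta\le\frac1M+\sqrt{\frac3{125}}<\frac23,$$

since $M\ge2$.

By Claim 3, under $\mathbb P_\theta$ some schedule has expected cost $3Q-\Delta Q$, while the strategy's expected average cost is at least $3Q-\Delta Q\,\mathbb E_\theta Y_\theta$. Applying (7) and averaging over $\theta$, we conclude that

$$\rho\ge\frac{\Delta Q}3\ge\frac B{120}\sqrt{\frac Mn}.\qquad\square$$
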